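# Sharp Limits on Input Unboundedness in Optimal Actuator Design for Nonlinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatzadeh and Morris studied concurrent optimal controller and actuator design for semilinear parabolic systems with a bounded input operator, and asked about unbounded input operators. This paper determines how far existence of an optimal design extends, for a scalar input, a quadratic cost, and compact sets of actuators in the dual of $D((\omega-A)^\alpha)$. For nonlinear diffusion in dimension $d\ge2$, with a reaction term satisfying $-F'(\zeta)\asymp|\zeta|^{p-1}$ at infinity for some $p>2$, optimal designs always exist if and only if $\alpha\le p/(2(p-1))$. Optimality conditions hold up to and including this value. Beyond it, a smooth actuator of arbitrarily small norm makes the optimal cost arbitrarily small on any given compact set of initial conditions. For the Kuramoto–Sivashinsky equation existence holds for $\alpha\le1$, and this is sharp when the anti-diffusion coefficient exceeds $4\pi^2$. For the abstract class as a whole, no $\alpha>0$ is possible.

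## I. Introduction

Point sources and other concentrated actuators are modelled by input operators that are not bounded on the state space. Linear-quadratic control with such operators is classical [2]. Optimization of the actuator itself has also been studied extensively for linear partial differential equations; see for example [3]–[5].

For semilinear systems, concurrent optimization of the input and the actuator was considered by Edalatzadeh and Morris in [6], and for parabolic systems in [1]. The examples in [1] are nonlinear diffusion and the Kuramoto–Sivashinsky (KS) equation. Newton and Morris [7] recently treated design for the worst initial condition. All three papers assume that the input operator is bounded, and [1] closes by proposing the extension to unbounded operators.

Several results are available for semilinear equations with rough forcing. Droniou and Raymond [8] studied control through a fixed Dirac mass, with absorption of order $p<d/(d-2)$. Amann and Quittner [9] obtained optimal controls for measures and other low regularity data, using a fixed point theory in extrapolation spaces. Baras and Pierre [10] characterized the measures for which the heat equation with absorption is solvable; see also [11] for the elliptic case. The exact amount of unboundedness that actuator design allows does not appear to have been determined.

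In this paper, an actuator has degree $\alpha$ if it lies in the dual of $D((\omega-A)^\alpha)$, where $A$ is the self-adjoint linear part of the system. The input is scalar and the cost is the quadratic cost in the examples of [1]. The table lists the degrees for which an optimal design exists over every compact set of actuators.

| System | Degrees |
|---|---|
| Linear | all $\alpha$ |
| Diffusion, $d\ge2$, $-F'(\zeta)\asymp\lvert\zeta\rvert^{p-1}$ at infinity, $p>2$ | exactly $\alpha\le\alpha_p:=\dfrac{p}{2(p-1)}$ |
| KS equation with coefficient $\lambda$ | $\alpha\le1$, and no others if $\lambda>4\pi^2$ |
| A dissipative system in the abstract class of [1] | no $\alpha>0$ |

The second line is the main result. The number $\alpha_p$ does not depend on the dimension. It exceeds both the value $1/2$ given by the energy method and the scale-invariant value $2\alpha_p-(d+2)/4$. For the cubic heat equation it corresponds to actuators in $H^{-3/2}$, which need not be measures.

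The existence proof combines the $L^1$ estimate for monotone nonlinearities, which goes back to Brezis and Strauss [12], with a Gagliardo–Nirenberg inequality proved by Hedberg's method [13]. The counterexamples rely on a nonlinearity converting rapid oscillations into a slowly varying force. This mechanism is familiar from norm inflation [14] and from the Agrachev–Sarychev method in controllability [15]. Here the sharp exponent is reached by a sparse array of bumps driven by one short pulse.

Section II contains notation. Section III formulates the design problem and treats abstract systems. Sections IV and V establish well-posedness, existence of optimal designs and optimality conditions for nonlinear diffusion. Section VI shows that the exponent $\alpha_p$ cannot be improved. Section VII concerns the KS equation.

## II. Notation and Definitions

Let $X$ be a real infinite-dimensional Hilbert space with norm $\|\cdot\|$. Let $A$ be self-adjoint and bounded above, with compact resolvent, and fix $\omega$ so that $L=\omega-A\ge I$. The eigenvalues of $L$ are $\Lambda_1\le\Lambda_2\le\cdots$, with orthonormal eigenvectors $e_k$. The projection onto the first $k$ eigenvectors is $\Pi_k$.

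For $\alpha\in\mathbb R$, the space $X_\alpha$ is the completion of the span of the $e_k$ in the norm $|v|_\alpha=\|L^\alpha v\|$. The embedding $X_\alpha\hookrightarrow X_{\alpha'}$ is compact for $\alpha>\alpha'$.

Fix a horizon $\tau>0$ and write
$$S(t)=e^{tA},\qquad \mathcal Kf(t)=\int_0^tS(t-s)f(s)\,ds,\qquad \mathcal K^*g(t)=\int_t^\tau S(s-t)g(s)\,ds .$$
The function $t\mapsto S(t)v$ is denoted by $Sv$. The norms of $L^2(0,\tau)$ and $L^2(0,\tau;X)$ are both written $\|\cdot\|_2$. When $X=L^2(\Omega)$, set $Q=(0,\tau)\times\Omega$, and let $\|\cdot\|_s$ and $\|\cdot\|_{s,\Omega}$ be the norms of $L^s(Q)$ and $L^s(\Omega)$. Constants $C$ and $c_0$ are positive, may depend on the equation and on $\tau$, and may change from line to line.

Expansion in eigenvectors gives
$$\|Sv\|_2\le C|v|_{-1/2},\qquad \|\mathcal Kf\|_2\le C\|f\|_{L^2(0,\tau;X_{-1})}. \tag{1}$$
For $\psi\in D(A)$ and $\sigma>0$, direct integration gives
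$$\mathcal K(-1_{(0,\sigma)}A\psi)(t)-1_{(0,\sigma)}(t)\psi=1_{\{t\ge\sigma\}}S(t-\sigma)\psi-S(t)\psi . \tag{2}$$

## III. Nonlinear Parabolic Systems

Consider the initial value problem
$$\dot w=Aw+\mathcal F(w)+r\,u(t),\qquad w(0)=w_0\in X, \tag{3}$$
where $\mathcal F(0)=0$, the input $u$ is in $L^2(0,\tau)$, and the actuator $r$ is in $X_{-\alpha}$. Bounded input operators correspond to $\alpha=0$.

**Definition 1.** A *solution* of (3) with data $(u,r,w_0)$ is a function $w\in L^2(0,\tau;X)$ such that $\mathcal F(w)$ is integrable in time, with values in a space specified for each system, and
$$w=Sw_0+\mathcal K(ru)+\mathcal K\mathcal F(w) \tag{4}$$
holds for every coefficient in the basis $(e_k)$.

Let $U_{ad}=\{u\in L^2(0,\tau):\|u\|_2\le R\}$, where $0<R\le\infty$ is fixed. For a set $K_{ad}$ of actuators, the design problem is
$$\begin{cases}\min & J=\|w\|_2^2+\|u\|_2^2\\ \text{s.t.} & w\text{ solves (3)},\quad (u,r)\in U_{ad}\times K_{ad}.\end{cases}\tag{P}$$
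The infimum of $J$ for a fixed actuator $r$ is denoted by $j(r,w_0)$. By (4), the value $J=0$ is impossible when $w_0\neq0$.

**Definition 2.** The system *tolerates degree* $\alpha\ge0$ if (P) has a solution for every $\tau>0$, every $w_0\in X$ and every nonempty compact set $K_{ad}\subset X_{-\alpha}$.

For $\alpha=0$, compactness of $K_{ad}$ expresses the hypothesis of [1] that the input operator depends continuously on a parameter in a compact set. A system that tolerates one degree tolerates all smaller degrees.

**Definition 3.** The system has *property* $(W_\alpha)$ if the following holds for every $\tau$. Problem (3) has a unique solution for all data in $L^2(0,\tau)\times X_{-\alpha}\times X$. Moreover, if $u_n\rightharpoonup u$, $r_n\to r$ and $w_0^n\to w_0$ in these spaces, then the corresponding solutions converge in $L^2(0,\tau;X)$ to the solution with data $(u,r,w_0)$.

The next lemma is the usual direct method; compare [7, Proposition 3.5].

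**Lemma 4.** Under $(W_\alpha)$, the infimum defining $j$ is attained and $j$ is continuous on $X_{-\alpha}\times X$. In particular, degree $\alpha$ is tolerated.

*Proof.* Let $(r_n,w_0^n)\to(r,w_0)$. Using a fixed input shows that $\limsup j(r_n,w^n_0)\le j(r,w_0)$. Now pass to a subsequence that realizes the lower limit, and choose $u_n$ with cost at most $j(r_n,w_0^n)+1/n$. These inputs are bounded, so a further subsequence converges weakly to some $u\in U_{ad}$. By $(W_\alpha)$, the cost of $(u,r,w_0)$ is at most $\liminf j(r_n,w_0^n)$. This proves continuity. Taking a constant sequence proves attainment. ∎

Property $(W_\alpha)$ will be verified using the splitting
$$r_nu_n-ru=\big[(r_n-\Pi_kr)u_n-(r-\Pi_kr)u\big]+(u_n-u)\Pi_kr . \tag{5}$$
As $n\to\infty$, the norm of the bracket in $L^2(0,\tau;X_{-\alpha})$ has upper limit at most $C|r-\Pi_kr|_{-\alpha}$. The function $\mathcal K((u_n-u)\Pi_kr)$ has at most $k$ nonzero coefficients, and each tends to zero pointwise and boundedly in $t$.

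**Proposition 5.** If $\mathcal F=0$, every degree is tolerated.

*Proof.* A minimizing sequence has a subsequence along which $w_n$ and $u_n$ converge weakly and $r_n$ converges in $K_{ad}$. Each coefficient of (4) passes to the limit, and $J$ is weakly lower semicontinuous. ∎

The hypotheses on the nonlinearity in [1], on the other hand, allow no unboundedness at all. Suppose $A\le -I$, take $\omega=0$, and define
$$\mathcal F(w)=-\exp(|w|_{1/2}^2)\,w .$$
This map is smooth from $X_{1/2}$ to $X$, its derivative is bounded on bounded sets, and $\langle\mathcal F(w),w\rangle\le0$. Solutions are required to satisfy $\mathcal F(w)\in L^1(0,\tau;X)$.

**Proposition 6.** This system tolerates no degree $\alpha>0$.

*Proof.* Let $w_0=e_1$. For large $n$, put $\Lambda=\Lambda_n$ and $k=\log\Lambda$. Fix $\eta\in C_c^\infty(0,3)$ with $0\le\eta\le1$ and $\eta=1$ on $[1,2]$. Define
$$y(t)=\big(\Lambda^{-1}\log(k\Lambda)\big)^{1/2}\eta(\Lambda t),$$
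and let $x$ solve
$$\dot x=-(\Lambda_1+h)x,\qquad x(0)=1,\qquad h=\exp(\Lambda_1x^2+\Lambda y^2).$$
Then $0<x\le1$ and $h\le Ck\Lambda$. Also $h\ge k\Lambda$ on $[1/\Lambda,2/\Lambda]$, so $x(t)\le1/\Lambda$ for $t\ge2/\Lambda$. Therefore $w_n=xe_1+ye_n$ tends to zero in $L^2(0,\tau;X)$.

The function $w_n$ solves (3) with
$$r_n=\Lambda^{\alpha/2}e_n,\qquad u_n=\Lambda^{-\alpha/2}\big(\dot y+(\Lambda+h)y\big).$$
Here $|r_n|_{-\alpha}\to0$ and $\|u_n\|_2^2\le Ck^3\Lambda^{-\alpha}\to0$. Over the compact set $\{0\}\cup\{r_n\}$, the infimum in (P) is zero, so it is not attained. ∎

The possible degrees thus have to be found separately for each equation.

## IV. Nonlinear Diffusion

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $\Gamma_0\subset\partial\Omega$ be closed. Consider
$$\begin{cases}w_t=\Delta w+F(w)+r\,u(t)&\text{in }Q,\\ w=0\text{ on }\Gamma_0,\qquad \partial w/\partial \mathbf n=0\text{ on }\partial\Omega\setminus\Gamma_0,\\ w(0)=w_0.\end{cases}\tag{6}$$
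Here $X=L^2(\Omega)$ and $\omega=1$. The operator $-A$ is associated with the form $\int_\Omega\nabla v\cdot\nabla w$ on $H^1_{\Gamma_0}(\Omega)$, the closure in $H^1(\Omega)$ of the smooth functions vanishing near $\Gamma_0$. Throughout Sections IV–VI the following assumptions hold.

- **A1.** $F\in C^1(\mathbb R)$ and $F(0)=0$.
- **A2.** There are $p>2$, $a_0,a_1>0$ and $\kappa\ge0$ such that, for all $\zeta\in\mathbb R$,
$$a_0|\zeta|^{p-1}-\kappa\le-F'(\zeta)\le a_1(1+|\zeta|^{p-1}).$$

Examples are $-|\zeta|^{p-1}\zeta$ and every polynomial of odd degree $p\ge3$ with negative leading coefficient and no constant term. The assumptions imply
$$c_0|\zeta|^p-C\le-\operatorname{sign}(\zeta)F(\zeta)\le C(1+|\zeta|^p). \tag{7}$$
Solutions are required to satisfy $F(w)\in L^1(Q)$, or equivalently $w\in L^p(Q)$. Set
$$q=\frac p{p-1}\in(1,2),\qquad \alpha_p=\frac q2,\qquad Y=L^2(0,\tau;X_{-\alpha_p}).$$
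The following known facts will be used.

**Lemma 7.**

(a) [16, Chapters 4 and 6] The semigroup $S(t)$ is positive and contractive on $L^s(\Omega)$ for $1\le s\le\infty$, and strongly continuous for $s<\infty$. For $0<t\le\tau$ its kernel is at most $Ct^{-d/2}e^{-c_0|\xi-\xi'|^2/t}$. In particular, each $e_k$ is bounded.

(b) [17] For $g\in L^q(Q)$, the function $\mathcal K^*g$ takes values in the $L^q$-domain of $L$ almost everywhere, and $\|L\mathcal K^*g\|_q\le C\|g\|_q$.

(c) [18, Section VIII.7] The maximal operator $\mathcal Mv=\sup_{s>0}\big|s^{-1}\int_0^se^{-\sigma L}v\,d\sigma\big|$ is bounded on $L^q(\Omega)$.

The exponent $\alpha_p$ enters through the next inequality.

**Lemma 8.** If $g\in L^q(Q)$ and $\phi=\mathcal K^*g$ is bounded, then
$$\int_0^\tau|\phi(t)|_{\alpha_p}^2\,dt\le C\|\phi\|_\infty^{2-q}\|g\|_q^q .$$

*Proof.* For almost every $t$, the function $v=\phi(t)$ satisfies the pointwise bound
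$$|v-e^{-sL}v|\le\min\{2\|\phi\|_\infty,\ s\,\mathcal M(Lv)\}.$$
Let $I_\delta=\int_\delta^\infty s^{-1-\alpha_p}(v-e^{-sL}v)\,ds$. Splitting the integral where the two bounds are equal gives
$$|I_\delta|^2\le C\|\phi\|_\infty^{2-q}\,\mathcal M(Lv)^q .$$
By expansion in eigenvectors, $\|I_\delta\|$ increases to a fixed positive multiple of $|v|_{\alpha_p}$ as $\delta\to0$. Integrate over $Q$ and apply Lemma 7(c) and (b). ∎

**Lemma 9.** Let $c\in L^q(Q)$ with $c\ge-\kappa$. Put $\rho=c+\kappa+1$, and let $h$ be measurable with $|h|\le\rho$.

(a) There is a function $\phi$ with $\|\phi\|_\infty\le e^{(\kappa+1)\tau}$ such that $\phi=\mathcal K^*g$, where $g=h-c\phi$.

(b) Suppose that $v\in L^p(Q)$ and $v=Sv_0+\mathcal K(f+f_1)+z$, with $v_0\in X$, $f\in Y$, $f_1\in L^1(Q)$ and $z\in L^p(Q)$. Then
$$\int_Qvg=\langle v_0,\phi(0)\rangle+\int_0^\tau\langle f,\phi\rangle\,dt+\int_Q(f_1\phi+zg). \tag{8}$$

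*Proof.* (a) Put $c_n=\min(c,n)$ and $h_n=h\,(c_n+\kappa+1)/\rho$. These functions are bounded, and they converge to $c$ and $h$ in $L^q(Q)$. Let $\phi_n$ be the variational solution of
$$-\dot\phi_n-A\phi_n+c_n\phi_n=h_n,\qquad\phi_n(\tau)=0.$$
The function $\bar\phi=e^{(\kappa+1)(\tau-t)}$ satisfies $-\bar\phi_t+c_n\bar\phi\ge|h_n|$. Testing with $(\pm\phi_n-\bar\phi)_+$ gives $|\phi_n|\le\bar\phi$. A subsequence converges weak-star in $L^\infty(Q)$ to some $\phi$, and then $c_n\phi_n\rightharpoonup c\phi$ in $L^q(Q)$. The identity $\phi_n=\mathcal K^*(h_n-c_n\phi_n)$ passes to the limit.

(b) For $\sigma>0$, the function $S(\sigma)g$ lies in $L^q(0,\tau;L^\infty(\Omega)\cap X_1)$. Fubini's theorem therefore gives (8) with $S(\sigma)g$ and $S(\sigma)\phi$ in place of $g$ and $\phi$. Let $\sigma\to0$. Then $S(\sigma)g\to g$ in $L^q(Q)$, and $S(\sigma)\phi\to\phi$ in $L^2(0,\tau;X_{\alpha_p})$ by Lemma 8. In the terms containing $v_0$ and $f_1$, move $S(\sigma)$ onto these functions and use strong continuity on $L^1(\Omega)$. The bound on $\phi$ also holds at $t=0$, because $\phi\in C([0,\tau];L^q(\Omega))$. ∎

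The following estimate is used both for existence and for the counterexample.

**Proposition 10.** Let $w_1,w_2\in L^p(Q)$, and suppose that $v=w_1-w_2$ satisfies
$$v=Sv_0+\mathcal Kf+\mathcal K\big(F(w_1)-F(w_2)\big)+z \tag{9}$$
with $v_0\in X$, $f\in Y$ and $z\in L^p(Q)$. Put $\delta=\|v_0\|+\|f\|_Y+\|z\|_p$. If $\delta\le B$ and $\|w_2\|_p\le B$, then
$$\|v\|_p^p+\int_Q\big(1+|w_1|^{p-1}+|w_2|^{p-1}\big)|v|\le C_B\,\delta . \tag{10}$$

*Proof.* Let $c=-\int_0^1F'(w_2+sv)\,ds$, so that $F(w_1)-F(w_2)=-cv$. By homogeneity, $\int_0^1|w_2+sv|^{p-1}ds$ is comparable to $|w_1|^{p-1}+|w_2|^{p-1}$. Assumption A2 then shows that $c\ge-\kappa$ and that $\rho=c+\kappa+1$ is comparable to $1+|w_1|^{p-1}+|w_2|^{p-1}$. In particular $N=\|\rho\|_q^q$ is finite and $|v|^p\le C\rho|v|$.

Apply Lemma 9 with $h=\rho\operatorname{sign}v$ and $f_1=-cv$. The term $-\int_Qcv\phi$ occurs on both sides of (8) and cancels. Since $|g|\le C\rho$, Lemma 8 yields
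$$\int_Q\rho|v|\le C\big(\|v_0\|+N^{1/2}\|f\|_Y+N^{1/q}\|z\|_p\big). \tag{11}$$
On the other hand,
$$N\le C\Big(1+\|w_2\|_p^p+\int_Q\rho|v|\Big). \tag{12}$$
Both powers of $N$ in (11) are less than one, so (11) and (12) imply $N\le C_B$. Substitution in (11) proves (10). ∎

**Theorem 11.** Assume A1–A2. For all $w_0\in X$ and $f\in Y$, equation (6) with $f$ in place of $ru$ has a unique solution, and
$$\|w\|_p^p\le C\big(1+\|w_0\|+\|f\|_Y^2\big). \tag{13}$$
Furthermore, (6) has property $(W_{\alpha_p})$.

*Proof.* Uniqueness follows from (10). Inequality (13) follows from (11) and (12) with $w_2=0$ and $z=0$.

If $w_0$ and $f$ are bounded, a bounded solution is obtained by truncating $F$ and using the maximum principle, since $F'\le\kappa$. Bounded data are dense in $X\times Y$. By (13) and (10), the solutions for an approximating sequence of data form a Cauchy sequence in $L^p(Q)$. By (7), their images under $F$ converge in $L^1(Q)$, so the limit is a solution.

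For the continuity statement, apply (10) with $f$ equal to the bracket in (5) and $z=\mathcal K((u_n-u)\Pi_kr)$. The eigenfunctions are bounded, so $\|z\|_p\to0$ for fixed $k$. Hence
$$\limsup_{n\to\infty}\|w_n-w\|_p^p\le C|r-\Pi_kr|_{-\alpha_p},$$
with $C$ independent of $k$. Let $k\to\infty$. ∎

For bounded data with a common initial condition, the maximum principle also gives
$$\|w_1-w_2\|_\infty\le\tau e^{\kappa\tau}\|f_1-f_2\|_\infty . \tag{14}$$
By the approximation above, (14) holds for all forcing terms $f_1,f_2\in Y$ whose difference is bounded.

## V. Optimal Actuator Design

**Theorem 12.** Assume A1–A2. Let $K_{ad}\subset X_{-\alpha_p}$ and $Z\subset X$ be nonempty and compact. Then (P) has a solution for every $w_0\in X$. In addition, each extremum in the worst-case problem
$$\min_{r\in K_{ad}}\ \max_{w_0\in Z}\ \min_{u\in U_{ad}}J$$
is attained.

*Proof.* By Theorem 11 and Lemma 4, the innermost minimum is attained and $j$ is uniformly continuous on $K_{ad}\times Z$. ∎

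The set $Z$ may be a closed ball of $H^1_{\Gamma_0}(\Omega)$, as in [1]. An interior Dirac mass belongs to $X_{-\alpha}$ exactly when $\alpha>d/4$. Point actuators are therefore covered exactly when $p(d-2)<d$, which agrees with the range in [8].

The optimality conditions of [1] remain valid at the endpoint.

**Theorem 13.** Assume A1–A2. Let $(u^o,r^o)$ solve (P) for a set $K_{ad}\subset X_{-\alpha_p}$, with state $w^o$. The final value problem
$$-\dot\phi=A\phi+F'(w^o)\phi+w^o,\qquad\phi(\tau)=0,$$
has a mild solution $\phi\in L^\infty(Q)\cap L^2(0,\tau;X_{\alpha_p})$, and
$$\int_0^\tau\big(u^o+\langle r^o,\phi\rangle\big)(u-u^o)\,dt\ge0\qquad\text{for all }u\in U_{ad}.$$
If $K_{ad}$ is convex, then also
$$\Big\langle r-r^o,\int_0^\tau u^o(t)\phi(t)\,dt\Big\rangle\ge0\qquad\text{for all }r\in K_{ad}.$$

*Proof.* Let $c=-F'(w^o)$. Since $p>2$, assumption A2 gives $|w^o|\le C(c+\kappa+1)$. Lemma 9, applied to a constant multiple of $w^o$, provides $\phi$. Lemma 8 gives its regularity.

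Let $w_f$ be the solution with forcing $f$, and put $\Phi(f)=\frac12\|w_f\|_2^2$. By (10) and (13), $\Phi$ is Lipschitz on bounded subsets of $Y$.

Let $f=r^ou^o$, let $\tilde f\in L^\infty(Q)$, and put $v_\epsilon=w_{f+\epsilon\tilde f}-w^o$. By (14), $\|v_\epsilon\|_\infty\le C|\epsilon|$. Identity (8) gives
$$\int_Qw^ov_\epsilon=\epsilon\int_Q\tilde f\phi+\int_Q\big(F(w^o+v_\epsilon)-F(w^o)-F'(w^o)v_\epsilon\big)\phi .$$
After division by $\epsilon$, the last integrand tends to zero pointwise and is dominated by $C(1+|w^o|^{p-1})$. The derivative of $\Phi$ at $f$ in the direction $\tilde f$ is therefore $\int_0^\tau\langle\tilde f,\phi\rangle\,dt$. Density and the Lipschitz property extend this formula to every $\tilde f\in Y$.

The two inequalities follow by differentiating $J$ along the segments from $u^o$ to $u$ and from $r^o$ to $r$. ∎

## VI. Vanishing Actuators and the Worst Initial Condition

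It will now be shown that $\alpha_p$ cannot be increased. A short input pulse raises an array of tall, narrow bumps and then removes them. While the bumps are present, the reaction term absorbs an amount of heat that cancels the initial condition.

For a large integer $n$, define the radius $\epsilon$, duration $\theta$, height $M$, volume fraction $\nu$ and spacing $\ell$ by
$$\epsilon=e^{-n},\qquad\theta=n^{2p}\epsilon^2,\qquad M=\Big(\frac n\theta\Big)^{1/(p-1)},\qquad\nu=\frac1{nM},\qquad\ell=\epsilon\,\nu^{-1/d}.$$
These numbers satisfy
$$\theta M^p\nu=1,\qquad M^p\nu\epsilon^2=n^{-2p},\qquad\nu^{1-p}\epsilon^2=n^{-p}. \tag{15}$$
As $n\to\infty$, $M\to\infty$, while $\theta$, $\nu$ and $\epsilon/\ell$ tend to zero. Also $\ell\to0$, because $\ell^d$ is a power of $n$ times $\epsilon^{d-2/(p-1)}$ and $d(p-1)>2$.

**Lemma 14.** Let $E\subset\Omega$ be a union of balls of radius $\epsilon$ centred at points of $\ell\mathbb Z^d$. For large $n$ and $0<\sigma\le\tau$,
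$$|E|\le C\nu,\qquad\int_0^\sigma\|S(t)1_E\|_{p,\Omega}^p\,dt\le C(\nu\epsilon^2+\sigma\nu^p).$$

*Proof.* There are at most $C\ell^{-d}$ balls, which gives the first bound. The sum of $e^{-c_0|\xi-\xi'|^2/t}$ over $\xi'\in\ell\mathbb Z^d$ is at most $C(1+\sqrt t/\ell)^d$, uniformly in $\xi$. Lemma 7(a) therefore gives
$$\|S(t)1_E\|_{\infty,\Omega}\le C\big(\nu+\min\{1,(\epsilon^2/t)^{d/2}\}\big).$$
Use $\|S(t)1_E\|_{p,\Omega}^p\le|E|\,\|S(t)1_E\|_{\infty,\Omega}^{p-1}$ and integrate in $t$, noting that $d(p-1)/2>1$. ∎

Let $\chi=1_{(0,\theta)}$ and $u_n=n^{-1}\theta^{-1/2}\chi$, so that $\|u_n\|_2=1/n$.

**Proposition 15.** For every $y\in C_c^\infty(\Omega)$ there are actuators $r_n\in C_c^\infty(\Omega)$ with the following properties.

(a) $|r_n|_{-\alpha}\to0$ for every $\alpha>\alpha_p$.

(b) $\|\mathcal K(r_n1_{(0,\sigma)})\|_p\to0$ for every $\sigma>0$.

(c) The solutions $w_n$ with data $(u_n,r_n,y)$ satisfy $\|w_n\|_2\to0$ and $\limsup\|w_n\|_p^p\le C_*(1+\|y\|)$, where $C_*$ does not depend on $y$.

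*Proof.* Fix a nonzero smooth function $\beta$ with $0\le\beta\le1$ and compact support in the open unit ball of $\mathbb R^d$. Partition $\mathbb R^d$ into cubes $D_i$ of side $\ell$ with centres $\xi_i\in\ell\mathbb Z^d$, and keep those that meet the support of $y$. For large $n$ these cubes lie in a fixed compact subset of $\Omega$, and $\epsilon<\ell/2$. Let $y_i$ be the mean of $y$ over $D_i$.

By (7), the continuous function $m\mapsto\int_{\mathbb R^d}F(m\beta)$ maps $\mathbb R$ onto $\mathbb R$. Choose $m_i$ so that
$$\int_{\mathbb R^d}F(m_i\beta)=-M^py_i. \tag{16}$$
Again by (7), $|m_i|^p\le C(1+M^p|y_i|)$ with $C$ independent of $y$. Define
$$\psi(\xi)=\sum_im_i\,\beta\Big(\frac{\xi-\xi_i}\epsilon\Big),\qquad r_n=-n\theta^{1/2}\Delta\psi .$$
Then $r_nu_n=-\chi A\psi$. Since $\theta\epsilon^d=M^{-p}\ell^d$,
$$\|\chi\psi\|_p^p\le C\sum_i\ell^d\big(M^{-p}+|y_i|\big)\le C_*(1+\|y\|). \tag{17}$$
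From here on constants may depend on $y$. Let $E$ be the union of the balls of radius $\epsilon$ about the points $\xi_i$. Then
$$|\psi|\le CM\,1_E,\qquad|\theta F(\psi)|\le C\nu^{-1}1_E . \tag{18}$$

(a) It suffices to take $\alpha\le1$. Interpolate between $\|\psi\|^2\le CM^2\nu$ and $|\psi|_1^2\le CM^2\nu\epsilon^{-4}$. Together with (15), this gives
$$|r_n|_{-\alpha}^2\le n^2\theta\,|\psi|_{1-\alpha}^2\le Cn^2M^{2-p}\epsilon^{4\alpha-4}.$$
Since $M^{2-p}=(n^{2p-1}\epsilon^2)^{2-q}$,
$$|r_n|_{-\alpha}^2\le Cn^{2p+2}e^{-4n(\alpha-\alpha_p)}\to0 .$$

(b) By (2), contractivity on $L^p(\Omega)$ and (17),
$$\|\mathcal K(r_n1_{(0,\sigma)})\|_p\le Cn\theta^{1/2}\|\psi\|_{p,\Omega}\le Cn\theta^{1/2-1/p}\to0 .$$

(c) Put $g_n=y+\theta F(\psi)$. It will first be shown that
$$\|S\psi\|_p\to0,\qquad\|Sg_n\|_p\to0 . \tag{19}$$
Positivity of the semigroup, (18), Lemma 14 and (15) give
$$\|S\psi\|_p^p\le CM^p(\nu\epsilon^2+\nu^p)\le Cn^{-p}$$
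and
$$\int_0^\sigma\|S(t)g_n\|_{p,\Omega}^p\,dt\le C\sigma+C\nu^{-p}(\nu\epsilon^2+\sigma\nu^p)\le C(\sigma+n^{-p}).$$

The functions $g_n$ are bounded in $L^1(\Omega)$, and by (16) they have zero integral over each cube. Each $e_k$ is continuous in $\Omega$ and $\ell\to0$, so $\langle g_n,e_k\rangle\to0$. For fixed $\sigma$, the sequence $S(\sigma/3)g_n$ is bounded in $X$ and hence converges weakly to zero. Compactness of the semigroup gives $S(2\sigma/3)g_n\to0$ in $X$. By Lemma 7(a), $S(t)g_n\to0$ in $L^\infty(\Omega)$ uniformly for $t\ge\sigma$. Since $\sigma$ is arbitrary, (19) follows.

The pair $w_1=w_n$, $w_2=\chi\psi$ satisfies (9) with $v_0=0$, $f=0$ and
$$z=\big[Sy-\mathcal K(\theta^{-1}\chi y)\big]+\mathcal K(\theta^{-1}\chi g_n)+\big[\mathcal K(-\chi A\psi)-\chi\psi\big].$$
For any $v\in L^p(\Omega)$, the function $\mathcal K(\theta^{-1}\chi v)$ is the convolution in time of $Sv$, extended by zero, with the approximate identity $\theta^{-1}\chi$. The first term of $z$ therefore tends to zero in $L^p(Q)$, and the second has norm at most $\|Sg_n\|_p$. By (2), the third has norm at most $2\|S\psi\|_p$.

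Thus $\|z\|_p\to0$. Proposition 10 and (17) give $\|w_n-\chi\psi\|_p\to0$. Both claims in (c) now follow from (17) and
$$\|\chi\psi\|_2^2\le C\theta M^2\nu=CM^{2-p}\to0 .\qquad∎$$

Arrays built on widely separated scales respond to different pulses. They can therefore be added to form one actuator that serves many initial conditions.

**Theorem 16.** Assume A1–A2. Let $\alpha>\alpha_p$, let $Z\subset X$ be nonempty and compact, and let $\eta>0$. Every nonempty open set $O\subset X_{-\alpha}$ contains an actuator $r\in C_c^\infty(\Omega)$ such that
$$\max_{w_0\in Z}j(r,w_0)\le\eta .$$

*Proof.* By density there is $r^0\in O\cap C_c^\infty(\Omega)$. Let $0<\delta<\min(1,R)$. Choose $y^1,\dots,y^m\in C_c^\infty(\Omega)$, each within distance $\delta$ of $Z$, so that every point of $Z$ is within distance $\delta$ of one of them.

For $i=1,\dots,m$ in turn, apply Proposition 15 to $y^i$. Select a term $(u^i,r^i,w^i)$ of the resulting sequence with index so large that
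$$r^0+\dots+r^i\in O,\qquad\|u^i\|_2\le\delta,\qquad\|w^i\|_2\le\delta,\qquad\|w^i\|_p\le B,$$
$$\|\mathcal K(r^ku^i)\|_p\le\frac\delta m\quad(0\le k<i),\qquad\|\mathcal K(r^iu^k)\|_p\le\frac\delta m\quad(1\le k<i).$$
By Proposition 15(c), the number $B\ge2$ can be taken independent of $\delta$. The first condition in the second line can be met because $r^k$ is a fixed bounded function and $\|u_n\|_2\to0$. The second can be met by Proposition 15(b).

Set $r=r^0+\dots+r^m$. Given $w_0\in Z$, choose $i$ with $\|w_0-y^i\|\le\delta$, and let $w$ be the solution with data $(u^i,r,w_0)$. The difference $w-w^i$ satisfies (9) with
$$v_0=w_0-y^i,\qquad f=0,\qquad z=\sum_{k\ne i}\mathcal K(r^ku^i).$$
Since $\|z\|_p\le\delta$, Proposition 10 gives $\|w-w^i\|_p^p\le2C_B\delta$. Hence $j(r,w_0)\le C\delta^{2/p}$, with $C$ independent of $\delta$ and $w_0$. Take $\delta$ small. ∎

**Corollary 17.** Assume A1–A2, and let $\tau>0$ and $w_0\ne0$ be arbitrary.

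(a) The infimum of $j(\cdot,w_0)$ over the unit ball of $X_{-\alpha}$ is positive if $\alpha\le\alpha_p$ and zero if $\alpha>\alpha_p$.

(b) If $\alpha>\alpha_p$, there is a nonempty compact set $K_{ad}\subset X_{-\alpha}$ for which (P) has no solution. It can be chosen to be convex, or alternatively to consist of functions in $C_c^\infty(\Omega)$.

Consequently, (6) tolerates degree $\alpha$ if and only if $\alpha\le p/(2(p-1))$.

*Proof.* (a) The case $\alpha>\alpha_p$ follows from Theorem 16. Let $\alpha\le\alpha_p$ and suppose that $J\to0$ along a sequence. Then $r_nu_n\to0$ in $Y$. By (10) the states converge to the uncontrolled solution, which is nonzero. This is a contradiction.

(b) Take the closed unit ball of $X_{-\alpha'}$ with $\alpha_p<\alpha'<\alpha$. Alternatively, take $\{0\}\cup\{r_n\}$, where Theorem 16 provides $r_n\in C_c^\infty(\Omega)$ with $|r_n|_{-\alpha}<1/n$ and $j(r_n,w_0)\le1/n$. In both cases the infimum in (P) is zero, so it is not attained.

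The last statement follows from (b) and Theorem 12. ∎

## VII. Kuramoto–Sivashinsky Equation

Let $\Omega=(0,1)$ and $\lambda\in\mathbb R$, and consider
$$\begin{cases}w_t+w_{\xi\xi\xi\xi}+\lambda w_{\xi\xi}+ww_\xi=r\,u(t),\\ w=w_\xi=0\ \text{ at }\xi=0,1,\qquad w(0)=w_0 .\end{cases}$$
Here $X=L^2(0,1)$, $Aw=-w_{\xi\xi\xi\xi}-\lambda w_{\xi\xi}$, $D(A)=H^4\cap H_0^2$ and $X_{1/2}=H^2_0$. The nonlinearity $\mathcal F(w)=-\frac12(w^2)_\xi$ belongs to $L^1(0,\tau;X_{-1/2})$ for every $w\in L^2(Q)$. With $\mathcal Ng=-\frac12\mathcal K(g_\xi)$ and $z=Sw_0+\mathcal K(ru)$, equation (4) becomes
$$w=z+\mathcal N(w^2). \tag{20}$$

**Lemma 18.**

(a) The operator $\mathcal N:L^1(Q)\to L^2(Q)$ is compact.

(b) For each $z\in L^2(Q)$, equation (20) has at most one solution in $L^2(Q)$.

(c) For each $B$ there are $\delta_B,C_B>0$ with the following property. Let $\|\tilde w\|_2\le B$ and $\tilde z=\tilde w-\mathcal N(\tilde w^2)$. If $\|z-\tilde z\|_2\le\delta_B$, then (20) has a solution, and $\|w-\tilde w\|_2\le C_B\|z-\tilde z\|_2$.

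*Proof.* The inequalities $\|v_\xi\|_{\infty,\Omega}\le C\|v\|^{1/4}|v|_{1/2}^{3/4}$ and $|S(t)v|_{1/2}\le Ct^{-1/2}\|v\|$ give, by duality,
$$\|S(t)g_\xi\|\le Ct^{-3/8}\|g\|_{1,\Omega}.$$
Young's convolution inequality then yields, for $\gamma>0$,
$$\|e^{-\gamma t}\mathcal Ng\|_2\le C\gamma^{-1/8}\|e^{-\gamma t}g\|_1 . \tag{21}$$

For each $t>0$, the norm of $(I-\Pi_k)S(t)\partial_\xi:L^1(\Omega)\to X$ tends to zero as $k\to\infty$. By dominated convergence, $\Pi_k\mathcal N\to\mathcal N$ in operator norm. Each $\Pi_k\mathcal N$ maps boundedly into $W^{1,1}(0,\tau;\Pi_kX)$, which embeds compactly in $L^2(Q)$. This proves (a).

Let $\|h\|_2\le2B$. By (21) with $\gamma$ large, the map $v\mapsto v-\mathcal N(hv)$ is invertible on $L^2(Q)$, and the norm of its inverse is bounded in terms of $B$. Taking $h$ to be the sum of two solutions proves (b).

For (c), the equation for $v=w-\tilde w$ is
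$$v-\mathcal N(2\tilde wv)=z-\tilde z+\mathcal N(v^2).$$
Invert the left side and apply the Contraction Mapping Theorem on a small ball. ∎

**Theorem 19.** For every $\lambda\in\mathbb R$, the KS equation has property $(W_1)$. In particular, it tolerates every degree $\alpha\le1$.

*Proof.* Existence follows from a splitting argument in the manner of Calderón [19]. Write $ru=f_1+f_2$ with $f_2=u\,\Pi_mr$. For large $m$, inequality (1) and Lemma 18(c) with $\tilde w=0$ give a function $w_1\in L^2(Q)$ with $w_1=\mathcal Kf_1+\mathcal N(w_1^2)$.

Let $y_k$ solve the finite-dimensional equation
$$y_k=\Pi_k\big[Sw_0+\mathcal Kf_2+\mathcal N(y_k^2+2w_1y_k)\big].$$
Since $\int_0^1y_k^2\,\partial_\xi y_k\,d\xi=0$,
$$\tfrac12\tfrac d{dt}\|y_k\|^2+|y_k|_{1/2}^2\le\omega\|y_k\|^2+\|f_2\|\,\|y_k\|+C\|w_1\|\,\|y_k\|\,|y_k|_{1/2}. \tag{22}$$
The function $\|w_1(t)\|^2$ is integrable. By Young's and Gronwall's inequalities, $y_k$ exists on $[0,\tau]$ and is bounded in $L^\infty(0,\tau;X)$, uniformly in $k$. By Lemma 18(a), a subsequence converges in $L^2(Q)$ to some $y$. Then $w_1+y$ solves (20), and it is unique by Lemma 18(b).

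For data converging as in Definition 3, (1) and (5) give $z_n\to z$ in $L^2(Q)$. Lemma 18(b) and (c) then give $w_n\to w$ in $L^2(Q)$. The last statement follows from Lemma 4. ∎

**Theorem 20.** Let $\lambda>4\pi^2$. There are $\tau>0$, $w_0\in C_c^\infty(0,1)$ and a nonempty set $K_{ad}\subset C_c^\infty(0,1)$, compact in $X_{-\alpha}$ for every $\alpha>1$, such that (P) has no solution.

*Proof.* The quadratic form of $A$ is positive at $1-\cos2\pi\xi$, so $Ae_1=\mu e_1$ with $\mu>0$. Choose $a\in C_c^\infty(0,1)$ with $\|a\|=1$ and $b:=\int_0^1a^2e_1'\,d\xi\ne0$. Let
$$w_0=\tfrac\delta2(a^2)',\qquad0<\delta<R^2 .$$

First consider the uncontrolled solution $w$ on $(0,\infty)$. By (22) with $w_1=f_2=0$, it satisfies $\|w(t)\|\le e^{\omega t}\|w_0\|$. The coefficient $x=\langle w,e_1\rangle$ satisfies
$$\dot x=\mu x+\tfrac12\int_0^1w^2e_1'\,d\xi,\qquad x(0)=-\tfrac\delta2b .$$
Suppose that $\int_0^\infty\|w\|^2dt\le3\delta$. Then $x\in L^2(0,\infty)$, and so for every $T>0$,
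$$\delta|b|=\Big|\int_0^\infty e^{-\mu t}\int_0^1w^2e_1'\,d\xi\,dt\Big|\le\|e_1'\|_{\infty,\Omega}\big(C_T\delta^2+3\delta e^{-\mu T}\big).$$
This fails if $T$ is chosen large and then $\delta$ small. Fix such a $\delta$. There is then a finite horizon $\tau$ for which $j(0,w_0)>3\delta$.

Next define
$$\psi_n=\sqrt2\,a(\xi)\cos n\xi,\qquad r_n=-A\psi_n,\qquad u_n=(n\delta)^{1/2}1_{(0,1/n)},\qquad\tilde w_n=u_n\psi_n .$$
Since $\psi_n\rightharpoonup0$ in $X$, the actuators $r_n$ tend to zero in $X_{-\alpha}$ for every $\alpha>1$. Also $\|u_n\|_2^2=\delta$ for large $n$, and $\|\tilde w_n\|_2^2\to\delta$. In the notation of Lemma 18,
$$z_n-\tilde z_n=\big[\mathcal K(r_nu_n)-\tilde w_n\big]+\big[Sw_0+\mathcal N(\tilde w_n^2)\big].$$

Two integrations by parts give $|\psi_n|_{-1/2}\le Cn^{-2}$. By (1) and (2), the first bracket is $O(n^{-3/2})$ in $L^2(Q)$. Since $\psi_n^2\rightharpoonup a^2$, each coefficient of $\mathcal N(\tilde w_n^2)(t)$ converges boundedly, for $t>0$, to the corresponding coefficient of $-S(t)w_0$. By Lemma 18(a), the second bracket also tends to zero in $L^2(Q)$. Lemma 18(c) now yields
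$$\limsup_{n\to\infty}j(r_n,w_0)\le2\delta .$$

By Theorem 19 and Lemma 4, the function $s\mapsto j(sr_n,w_0)$ is continuous. For all $n$ beyond some $n_0$, there is therefore $s_n\in(0,1)$ with $j(s_nr_n,w_0)=(\frac52+\frac1n)\delta$. Over $K_{ad}=\{0\}\cup\{s_nr_n:n>n_0\}$, the infimum in (P) is $5\delta/2$, and it is not attained. ∎

## VIII. Conclusion

The extension of [1] to unbounded input operators was examined for a scalar input and a quadratic cost. The obstruction to existence is nonlinear: linear systems tolerate every degree, while the abstract class of [1] contains a system that tolerates no positive degree. For nonlinear diffusion with $d\ge2$ under A1–A2, the limit is exactly $p/(2(p-1))$. Optimal designs exist and satisfy the optimality conditions at this degree. Beyond it, a bound on the norm of the actuator no longer keeps the optimal cost away from zero. For the KS equation with $\lambda>4\pi^2$, the limit is exactly $1$.

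It is not settled here whether the KS equation with $\lambda\le4\pi^2$ tolerates some degree larger than $1$. Diffusion with $d=1$ or $p\le2$ was not treated.
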